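# Optimum Tapwise Adaptive Algorithms for Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— In LMS, each weight is updated from its own input and the common error alone. We ask how well any algorithm with this property can cope with an input eigenvalue spread $\kappa$, allowing arbitrary nonlinearities, unlimited memory, and knowledge of the input covariance. The data are Gaussian and independent in time. Performance is measured by a tracking form of Moustakides' efficacy, which for $N$ taps is $1/N$ for LMS-Newton and can be about $1/(N\kappa)$ for LMS. We first consider algorithms whose error has no bursts. For covariances with a fixed set of weak modes and generic eigenvectors, and a system change spread over many such modes, we prove that as $N\to\infty$ these algorithms accumulate essentially no less excess error than the best linear filter of the gradient. It follows that, for $N$ large enough in terms of $\kappa$, the best efficacy they can guarantee lies between $1/(4N\sqrt\kappa)$ and $60/(N\sqrt\kappa)$. The restriction on bursts is necessary: taps that signal to one another through the error attain an efficacy of order at least $1/(N\log 2\kappa)$ for every covariance.**

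***Index Terms*— Adaptive filters, Bussgang theorem, decentralized estimation, efficacy, local learning rules.**

## I. Introduction

Much of the appeal of LMS lies in its wiring. One error signal is broadcast to all taps, and each tap combines it with its own input. We call an algorithm with this structure *tapwise*. The class includes the sign and quantized variants of LMS, individually controlled step sizes [2], momentum, and coordinatewise optimizers such as Adam [3]. In neural modeling, such algorithms are known as local learning rules [4].

The weakness of LMS is its sensitivity to the eigenvalue spread $\kappa$ of the input covariance $\boldsymbol Q$. Moustakides [1] quantified this through the *efficacy*, which measures speed at equal misadjustment. He showed that LMS-Newton attains the optimum value $1/N$, whereas LMS attains $\lambda_{\min}(\boldsymbol Q)/\mathrm{trace}\{\boldsymbol Q\}$. Continuing work of Duttweiler [5] and Bershad [6], he also proved that applying a common memoryless nonlinearity to the input elements cannot improve on LMS, for inputs that have the Bussgang property [7]. This leaves a basic question open. How much of the gap between LMS and LMS-Newton is forced by the wiring?

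Much is known about *linear* processing of the gradient. Ordinary momentum brings no essential gain for small steps [8], but the accelerated method of Jain *et al.* [9] does, and longer filters are studied in [10]. Lower bounds for a class of preconditioned momentum methods appear in [11]. Bounds for nonlinear algorithms restrict other resources, such as the number of gradient evaluations [12] or the memory [13]. The closest is that of Celentano, Montanari, and Wu [14]. It treats a fixed number of iterations with entrywise Lipschitz nonlinearities that are chosen independently of a random data matrix.

Here, the number of iterations is unlimited, the rules need only be measurable, and each tap may have its own rule, designed for the given $\boldsymbol Q$. This is a decentralized control problem, and in such problems nonlinear strategies can defeat linear ones [15]. We find that the answer depends on whether the algorithm may produce short bursts of error. The worst-case values over all covariances with spread at most $\kappa$, for Gaussian data and large $N$, are as follows.

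| Algorithms | $N\times$ efficacy |
|---|---|
| LMS | about $1/\kappa$ |
| Best tapwise, without bursts | between $1/(4\sqrt\kappa)$ and $60/\sqrt\kappa$ |
| Best tapwise, bursts allowed | at least a constant times $1/\log 2\kappa$ |
| LMS-Newton | $1$ |

The main result is the upper bound in the second row. It rests on a closed-loop version of Bussgang's theorem, which replaces an arbitrary population of taps by a single linear filter. The proof requires $N$ to be extremely large compared with $\kappa$, and we give no practical estimate of the threshold.

Section II contains background material, and Section III defines the performance measure. Section IV presents the results, and Section V concludes. The two longer proofs are in the Appendix.

## II. Background Material

We write $X^{[j]}$ for the $j$th element of a vector $X$, $X^t$ for its transpose, and $|X|_{\boldsymbol Q}^2=X^t\boldsymbol QX$. The desired response and the error are

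$$y_n=W_{*,n}^tX_n+w_n,\qquad \epsilon_n=y_n-W_{n-1}^tX_n. \tag{1}$$

An algorithm is *tapwise* if, for $j=1,\dots,N$,

$$W_n^{[j]}=\phi_{n,j}\big(\epsilon_1,\dots,\epsilon_n,\;X_1^{[j]},\dots,X_n^{[j]},\;\xi\big). \tag{2}$$

The $\phi_{n,j}$ are arbitrary measurable functions that may depend on $\boldsymbol Q$, and $\xi$ is a shared random seed.

### A. Assumptions

1. The $X_n$ are i.i.d. $\mathcal N(0,\boldsymbol Q)$, with $\boldsymbol Q>0$ and $\lambda_{\max}(\boldsymbol Q)/\lambda_{\min}(\boldsymbol Q)\le\kappa$.
2. The $w_n$ are i.i.d. $\mathcal N(0,1)$. The inputs, the noise, the path $\{W_{*,n}\}$, and $\xi$ are mutually independent.

The first assumption describes a sensor array or a neuron rather than a delay line. Note also that the weights being judged are the ones that generate the error. Thus (2) excludes a second, averaged output filter [16], as well as normalization by $|X_n|^2$.

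### B. Excess Mean Square Error

Put $\Delta_n=W_{*,n}-W_{n-1}$. The instantaneous excess mean square error is

$$m_n=|\Delta_n|_{\boldsymbol Q}^2 .$$

Given $\Delta_n$, the gradient $\epsilon_nX_n$ has mean $\boldsymbol Q\Delta_n$ and covariance

$$(1+m_n)\boldsymbol Q+\boldsymbol Q\Delta_n\Delta_n^t\boldsymbol Q. \tag{3}$$

### C. Two Standard Lemmas

*Lemma 1:* Let $S_{n+1}=(\boldsymbol I-\mu\boldsymbol A_n)S_n+\mu Z_n$ start from a fixed vector. Let $(\boldsymbol A_n,Z_n)$ be i.i.d. with all moments finite and $\mathbb E\{Z_n|\boldsymbol A_n\}=0$. Suppose that the eigenvalues of $\boldsymbol A=\mathbb E\boldsymbol A_n$ have positive real parts. Then, as $\mu\to0$,

$$\limsup_n\mathbb E|S_n|^4=O(\mu^2),\qquad \lim_n\mathbb E S_nS_n^t=\mu\boldsymbol P+O(\mu^2),$$

where $\boldsymbol{AP}+\boldsymbol{PA}^t=\mathbb EZ_nZ_n^t$.

*Proof:* In a Lyapunov norm for $\boldsymbol A$, expanding the fourth power gives

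$$\mathbb E|S_{n+1}|^4\le(1-c\mu)\mathbb E|S_n|^4+C\mu^2\mathbb E|S_n|^2+C\mu^4,$$

which proves the first claim. The second moment obeys a linear recursion that is stable for small $\mu$. Its fixed point, divided by $\mu$, solves the Lyapunov equation up to $O(\mu)$. ■

By a *causal filter* we mean an operator $(\mathcal Tx)(s)=\int_0^sT(s,s')x(s')\,ds'$ on $L^2$ of an interval, with $\|\mathcal T\|_{\rm HS}^2=\iint T^2<\infty$.

*Lemma 2:* A causal filter satisfies $\|\mathcal T^n\|^2\le\|\mathcal T\|_{\rm HS}^{2n}/n!$.

*Proof:* Let $k(s)=\int_0^s\!\int_0^uT(u,s')^2ds'du$. The Schwarz inequality gives $|\mathcal Tx(s)|^2\le k'(s)\int_0^sx^2$. Induction yields $\int_0^s|\mathcal T^nx|^2\le k(s)^n\|x\|^2/n!$. ■

## III. Performance Measure

The efficacy of [1] is built from the exponential rate of a linear recursion, and a general algorithm has no such rate. We therefore measure speed by the ability to follow a slow random walk, in the manner of [17]. Let $W_{*,0}=0$ and

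$$W_{*,n}=W_{*,n-1}+\nu\Omega_n,\qquad \Omega_n\ \text{i.i.d. }\mathcal N(0,\boldsymbol\Sigma),\qquad \mathrm{trace}\{\boldsymbol{Q\Sigma}\}\le1 .$$

An algorithm may be tuned to $\nu$ but not to $\boldsymbol\Sigma$. Its misadjustment and efficacy are

$$M=\limsup_{n\to\infty}\frac1n\sum_{k\le n}\mathbb Em_k,\qquad \mathrm{EFF}=\liminf_{\nu\to0}\ \inf_{\boldsymbol\Sigma}\frac{\nu^2}{M^2}. \tag{4}$$

This reproduces the values in [1]. By Lemma 1, the worst-case misadjustment of LMS is, to first order,

$$\frac\mu2\,\mathrm{trace}\{\boldsymbol Q\}+\frac{\nu^2}{2\mu\lambda_{\min}}.$$

The best $\mu$ gives $\mathrm{EFF}=\lambda_{\min}/\mathrm{trace}\{\boldsymbol Q\}$. For LMS-Newton, the expression is $\mu N/2+\nu^2/(2\mu)$, which gives $1/N$.

No causal algorithm exceeds $1/N$. Indeed, for $\boldsymbol\Sigma=\boldsymbol Q^{-1}/N$, the posterior Cramér–Rao bound [18] gives $\mathbb Em_n\ge Np_n$, where $p_0=0$ and $p_{n+1}=p_n/(1+p_n)+\nu^2/N$. The limit of $p_n$ is at least $\nu/\sqrt N$.

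We call an algorithm *burst-free* if, for each $\boldsymbol\Sigma$,

$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\mathbb E\min(m_k,1)^2=o(\nu)\qquad(\nu\to0). \tag{5}$$

The adaptation time is of order $1/\nu$. Condition (5) thus forbids the algorithm to spend a fixed share of its excess error in pulses as strong as the noise. Fluctuations of the usual size, as in Lemma 1, give $\mathbb Em_n^2=O(\nu^2)$ and satisfy (5) with room to spare.

## IV. Optimum Tapwise Algorithms

### A. A Linear Algorithm With Two Registers

Let $\bar\kappa=\mathrm{trace}\{\boldsymbol Q\}/(N\lambda_{\min})\le\kappa$ and $a=\bar\kappa^{-1/2}$. Consider

$$\begin{aligned}V_n&=(1-\mu)V_{n-1}+\mu\,\epsilon_nX_n/\lambda_{\min}\\ W_n&=W_{n-1}+\mu V_{n-1}+\mu a\,\epsilon_nX_n/\lambda_{\min}.\end{aligned} \tag{6}$$

This is a small-step recursion of the accelerated type analyzed in [9], from which the idea is taken.

*Theorem 1:* With $\mu=\nu/(N\sqrt{\bar\kappa})^{1/2}$, the algorithm (6) is tapwise and burst-free, and

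$$\mathrm{EFF}\ge\frac1{4N\sqrt{\bar\kappa}}\ge\frac1{4N\sqrt\kappa}.$$

*Proof:* Apply Lemma 1 to $(\Delta_n,V_{n-1})$. The mean dynamics decouple along the eigenvectors of $\boldsymbol Q$. For the eigenvalue $x\lambda_{\min}$, where $x\ge1$, the characteristic polynomial is

$$c(s)=s^2+(1+ax)s+(1+a)x,$$

which is stable. Up to sign, the normalized noise reaches the error through $x(as+a+1)/c(s)$, and the drift through $(s+1)/c(s)$. The squared $H_2$ norms of these transfer functions are

$$\frac{ax}2+\frac{x}{2(1+ax)}\le\frac{ax+1/a}2,\qquad \frac{(1+a)x+1}{2(1+a)x(1+ax)}\le1 .$$

Summing over the modes gives $M\le\mu N\sqrt{\bar\kappa}+\nu^2/\mu+O(\nu^2)$, uniformly in $\boldsymbol\Sigma$. This proves the bound, and the fourth-moment estimate of Lemma 1 gives (5). ■

### B. Optimality of Linear Algorithms

We now consider inputs with $r$ weak modes. Let $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $1/\kappa\le\lambda_i\le1$, and let

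$$\boldsymbol Q=\boldsymbol I-\tfrac1N\boldsymbol U(\boldsymbol I-\boldsymbol\Lambda)\boldsymbol U^t,\qquad \boldsymbol U^t\boldsymbol U=N\boldsymbol I_r. \tag{7}$$

The eigenvalues of $\boldsymbol Q$ are the $\lambda_i$ together with $N-r$ ones.

A sequence of $N\times r$ matrices $\boldsymbol U$ is *generic* if the empirical distribution of its rows $U_j^t$ converges to $\mathcal N(0,\boldsymbol I_r)$, together with its moments up to order four. Uniformly random eigenvectors can be realized as $\boldsymbol U=\boldsymbol H(\boldsymbol H^t\boldsymbol H/N)^{-1/2}$, where $\boldsymbol H$ has i.i.d. Gaussian rows. This sequence is almost surely generic. The results below therefore hold for a fraction of all eigenvector choices that tends to one.

Consider $\tau$ samples during which the system is

$$W_{*,n}=a_n\boldsymbol U\Theta,\qquad \Theta\sim\mathcal N(0,\boldsymbol\Gamma),\qquad\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r). \tag{8}$$

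The $a_n$ are known, with $\sum a_n^2=1$ and $0<a_n\le2/\sqrt\tau$. This includes an abrupt change, $a_n=\tau^{-1/2}$, and a ramp, $a_n\propto n$.

For a causal filter on $L^2[0,1]$, define

$$e_{\mathcal T}(\lambda)=\big(\mathcal I-(1-\lambda)\mathcal T\big)^{-1}(\mathcal I-\mathcal T)1=1-\lambda\sum_{n\ge1}(1-\lambda)^{n-1}\mathcal T^n1, \tag{9}$$

$$J_{\rm lin}=\inf_{\mathcal T}\Big\{\|\mathcal T\|_{\rm HS}^2+\sum_i\lambda_i\gamma_i\|e_{\mathcal T}(\lambda_i)\|^2\Big\}. \tag{10}$$

The two terms are the noise energy and the transient energy, per tap, of a linear algorithm.

*Theorem 2:* For all $\kappa\ge1$ and $\rho,\delta>0$, there is $\gamma>0$ with the following property. Fix $\boldsymbol\Lambda$ and $\boldsymbol\Gamma$ with $\sum\lambda_i\gamma_i\le\rho$ and $\max\gamma_i\le\gamma$, and fix a generic sequence $\boldsymbol U$. Then, for every sufficiently large $N$, there are $\beta>0$ and $\tau_0$ such that the following hold for $\tau\ge\tau_0$.

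a) Every tapwise algorithm with $\sum_{n\le\tau}\mathbb E\min(m_n,1)^2\le\beta$ satisfies
$$\frac1N\sum_{n\le\tau}\mathbb Em_n\ge J_{\rm lin}-\delta .$$

b) For an abrupt change, some linear filter of the gradient, identical at all taps and independent of $\boldsymbol U$, satisfies the condition in a) and has
$$\frac1N\sum_{n\le\tau}\mathbb Em_n\le J_{\rm lin}+\delta.$$

*Proof:* See the Appendix. ■

*Comment:* Theorem 4 of [1] says that a common memoryless nonlinearity is of no use. In the setting (7), (8), Theorem 2 extends that conclusion to nonlinearities with memory, to different rules at different taps, and to knowledge of the eigenvectors.

### C. The Square-Root Law

*Theorem 3:* For every $\kappa>1$, there is $\zeta>0$ with the following property. Suppose that $\lambda_1,\dots,\lambda_r$ meet every subinterval of $[1/\kappa,1]$ of length $\zeta$. Let $\boldsymbol Q$ be given by (7) with generic $\boldsymbol U$. Then, for all sufficiently large $N$, every burst-free tapwise algorithm satisfies

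$$\mathrm{EFF}\le\frac{60}{N\sqrt\kappa}.$$

*Proof:* Since $\mathrm{EFF}\le1/N$, we may assume $\kappa\ge2500$. Put

$$k=\sqrt\kappa/10,\qquad d=\lfloor4k\rfloor\ge20,\qquad \rho=k/0.52.$$

We first bound $J_{\rm lin}$ by a Chebyshev argument, as in [12]. Let $x_0,\dots,x_d$ be the extreme points of the Chebyshev polynomial of degree $d$ on $[1/\kappa,1]$. Let $\omega_l$ be the Lagrange weights that recover the value at zero of a polynomial of degree $d$ from its values at the $x_l$. These weights alternate in sign. Applying them to the Chebyshev polynomial therefore gives

$$\sum_l|\omega_l|=\cosh\Big(d\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)<1.34 .$$

Put $\pi_l=|\omega_l|/\sum_i|\omega_i|$, and suppose that $\|\mathcal T\|^2_{\rm HS}\le k$. Truncating (9) at $n=d$ leaves a polynomial of degree at most $d$, equal to $1$ at $\lambda=0$. By Lemma 2, the remainder for $\lambda\in[0,1]$ has norm at most

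$$\sup_{n>d}(ek/n)^{n/2}\le(e/4)^{21/2}<0.02.$$

Consequently,

$$\sum_l\pi_l\|e_{\mathcal T}(x_l)\|^2\ge(1/1.34-0.02)^2>0.527 . \tag{11}$$

Take $\gamma$ from Theorem 2 with $\delta=k/100$, and take an integer $p\ge\rho\kappa/\gamma$. If $\zeta$ is small, we can select disjoint groups of $p$ eigenvalues, one group as close as we wish to each $x_l$. Set $\lambda_i\gamma_i=\rho\pi_l/p$ in the $l$th group and $\gamma_i=0$ elsewhere. By Lemma 2, the functions $e_{\mathcal T}$ with $\|\mathcal T\|_{\rm HS}^2\le k$ are uniformly Lipschitz in $\lambda$. Hence (11) gives

$$J_{\rm lin}\ge\min(k,0.52\rho)=k.$$

Now let $\boldsymbol\Sigma=\boldsymbol{U\Gamma U}^t/(N\rho)$, so that $\mathrm{trace}\{\boldsymbol{Q\Sigma}\}=1$. Divide time into blocks of length $\tau=\lceil\sqrt{3N\rho}/\nu\rceil$. Within a block, the random walk is its initial value plus a ramp plus an independent Gaussian bridge. The ramp has the form (8), with covariance $c\boldsymbol\Gamma$ for some $c\ge\nu^2\tau^2/(3N\rho)\ge1$. Split it into independent parts with covariances $\boldsymbol\Gamma$ and $(c-1)\boldsymbol\Gamma$.

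Condition on the entire past, the bridge, and the second part of the ramp. After the known path is subtracted from the weights, we have a tapwise algorithm for (8). By (5) and Markov's inequality, the condition of Theorem 2a) fails with a probability whose long-run average over the blocks tends to zero with $\nu$. Therefore $M\ge(0.99-o(1))Nk/\tau$, and

$$\limsup_{\nu\to0}\frac{\nu^2}{M^2}\le\frac{3\rho}{0.99^2Nk^2}<\frac{60}{N\sqrt\kappa}.\qquad■$$

*Corollary 1:* For every $\kappa$ and all sufficiently large $N$,

$$\frac1{4N\sqrt\kappa}\le\inf_{\boldsymbol Q}\ \sup\ \mathrm{EFF}\le\frac{60}{N\sqrt\kappa}.$$

The infimum is over covariances with spread at most $\kappa$. The supremum is over burst-free tapwise algorithms designed for $\boldsymbol Q$.

Thus (6), which uses only the trace and the smallest eigenvalue of $\boldsymbol Q$, is minimax in this class up to an absolute constant.

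### D. Algorithms With Bursts

A tap can raise the variance of the error by displacing its own weight, and every other tap can observe this. A small increase $m$ costs $m$ but conveys information only of order $m^2$. An increase of order one conveys information in proportion to its cost. The next theorem exploits this.

*Theorem 4:* There is an absolute constant $c>0$ such that, for every $N$ and every $\boldsymbol Q$ with spread at most $\kappa$, some tapwise algorithm designed for $\boldsymbol Q$ satisfies

$$\mathrm{EFF}\ge\frac c{N\log2\kappa}.$$

*Proof:* See the Appendix. ■

*Comment:* The bursts are fully counted in the misadjustment (4). On the inputs of Theorem 3, this algorithm still exceeds every burst-free tapwise algorithm in efficacy by a factor of order at least $\sqrt\kappa/\log2\kappa$. Condition (5) therefore cannot be removed from Theorem 3.

## V. Conclusion

For temporally independent Gaussian data and sufficiently many taps, we have determined the worst-case cost of the LMS wiring among burst-free algorithms. It is a factor of order $\sqrt\kappa$ in efficacy. Two registers per tap achieve this, and no nonlinearity, memory, or knowledge of the covariance improves the order. When bursts are allowed, the cost is at most logarithmic.

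We have not shown that the logarithm is necessary. We also do not know whether the square-root law holds when $N$ is only polynomial in $\kappa$.

## Appendix

### Proof of Theorem 2a)

We choose, in this order, a large $b$, a large $L$, a small $\gamma$, a small $\eta$, a large $N$, and finally $\beta$ and $\tau_0$. The matrices $\boldsymbol\Lambda,\boldsymbol\Gamma$, and hence $r$, are given after $\gamma$ and before $\eta$. The symbol $o(1)$ denotes a quantity that these choices make as small as desired, uniformly over algorithms. Constants $C$ depend only on $\kappa$ and $\rho$.

We write $\mathrm{av}_j$ for $\frac1N\sum_j$. For large $N$ and all $V\in\mathbb R^r$,

$$\mathrm{av}_j(U_j^tV)^2=|V|^2,\qquad \mathrm{av}_j(U_j^tV)^4\le4|V|^4. \tag{12}$$

Taking $\mathcal T=0$ shows that $J_{\rm lin}\le\rho$. We may therefore assume $\sum\mathbb Em_n\le N\rho$.

**Step 1: Reduction to a Gaussian channel.** Let $\chi_n$ indicate the event that $m_k\le1$ for all $k\le n$ and $\sum_{k\le n}m_k\le N\rho L^5$. It is determined before the $n$th sample arrives, and $\mathbb P(\chi_\tau=0)\le\beta+L^{-5}$.

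Consider a comparison model in which the $\epsilon_n$ are i.i.d. $\mathcal N(0,1)$, independent of $\Theta$ and $\xi$. While $\chi_n=1$, let $X_n$ equal $\epsilon_n\boldsymbol Q\Delta_n$ plus fresh $\mathcal N(0,\boldsymbol Q)$ noise. Given the past and $\Theta$, the log-likelihood ratio of $(X_n,\epsilon_n)$ between the true model and this one is

$$\tfrac12\big[m_n\epsilon_n^2-(\Delta_n^tX_n)^2\big].$$

Its true mean is $m_n^2/2$. Hence the two laws, stopped when $\chi_n$ vanishes, have relative entropy at most $\beta/2$. Take $\beta$ small. By Pinsker's inequality, the comparison model has $\mathbb P(\chi_\tau=0)\le2L^{-5}$. Moreover, the mean of the bounded variable $\frac1N\sum\chi_nm_n$ differs by at most $1/L$ between the models.

From now on, we work in the comparison model, where $\mathbb E\sum\chi_nm_n=\mathbb E\sum\epsilon_n^2\chi_nm_n$. Condition on $\xi$ and all the $\epsilon_n$. For large $\tau$, with probability at least $1-3/L$, the conditioned system satisfies

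$$\mathbb P(\chi_\tau=0)\le L^{-4},\qquad 1-1/L\le\sum a_n^2\epsilon_n^2\le2. \tag{13}$$

It suffices to prove the bound for the weighted cost of such a system.

For $s\in(n-1,n]$, put $\alpha(s)=a_n\epsilon_n$, $W(s)=\epsilon_nW_{n-1}$, and $\chi(s)=\chi_n$. Tap $j$ can recover its inputs from the $j$th elements of the vectors $X_n+\epsilon_nW_{n-1}$. By (7), while $\chi=1$, these vectors are the unit increments of

$$dY=\boldsymbol UG\,ds+\boldsymbol Q^{1/2}dB,\qquad G=\alpha\boldsymbol\Lambda\Theta+(\boldsymbol I-\boldsymbol\Lambda)Z,\qquad Z=\chi\,\boldsymbol U^tW/N, \tag{14}$$

where $B$ is a standard Brownian motion. We use (14) to continue the model after $\chi$ vanishes. Each $W^{[j]}$ is a causal functional of $Y^{[j]}$ alone. Given $\Theta$, the drift $G$ is bounded.

Let $\mathcal H=L^2[0,\tau]$, and let $\|\cdot\|$ denote its norm, also for vector functions. The weighted cost per tap is $J_1+J_2$, where

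$$J_1=\mathrm{av}_j\,\mathbb E\|\chi(W^{[j]}-U_j^tZ)\|^2,\qquad J_2=\mathbb E\|\chi(\alpha\Theta-Z)\|_{\boldsymbol\Lambda}^2 .$$

We must show that $J_1+J_2\ge J_{\rm lin}-o(1)$. We may assume $J_1+J_2\le\rho$. Since $\mathbb E|\Theta|^2\le\kappa\rho$, it follows that

$$\mathbb E\|Z\|^2\le C,\qquad\mathrm{av}_j\,\mathbb E\|\chi W^{[j]}\|^2\le C. \tag{15}$$

**Step 2: Conditioning on a few taps.** We use a causal variant of the pinning argument of [19]. For a set $S$ of taps, let $\mathcal F_s^S$ be generated by $\Theta$ and the paths $Y^{[i]}$, $i\in S$, up to time $s$. Put $Z^S(s)=\mathbb E\{Z(s)|\mathcal F_s^S\}$.

Call $j$ *regular* if $|U_j|^2\le rL^2$. At most a fraction $L^{-2}$ of the taps are not regular. Start from $S=\emptyset$, and add a regular tap $j$ whenever

$$\mathbb E\|Z^{S\cup j}-Z^S\|^2>\eta/(|S|+1).$$

The left side is the resulting increase in $\mathbb E\|Z^S\|^2$, a quantity bounded by $C$. Since the harmonic series diverges, the procedure stops with $|S|\le e^{C/\eta}$. Call the regular taps outside $S$ *active*, and put

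$$\hat Z=Z^S,\qquad\hat G=\alpha\boldsymbol\Lambda\Theta+(\boldsymbol I-\boldsymbol\Lambda)\hat Z,\qquad h_j=U_j^t\hat G .$$

We need two standard facts about Brownian observations with bounded drift [20, Ch. 7]. Subtracting the conditional mean of the drift leaves a Brownian motion in the observed filtration. Also, two laws with causal drifts $A,A'$ and the same noise covariance $\boldsymbol K$ have relative entropy $\frac12\mathbb E\int|A-A'|^2_{\boldsymbol K^{-1}}$.

By the first fact, $B_S=Y_S-\int\boldsymbol U_S\hat G$ is an $\mathcal F^S$-Brownian motion with covariance $\boldsymbol Q_{SS}$. In particular, *$B_S$ is independent of $\Theta$*.

Put $\sigma^2=1-1/L$. For active $j$ and large $N$, the submatrix of $\boldsymbol Q$ on $S\cup j$ is at least

$$\big(1-(|S|+1)rL^2/N\big)\boldsymbol I\ge\sigma^2\boldsymbol I.$$

Hence its Schur complement $\sigma_j^2$ at $j$ is at least $\sigma^2$. Define a reference law $\mathbb P_j$ under which $(\Theta,Y_S)$ keeps its law and

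$$Y^{[j]}=\int h_j+y_j^0+\sigma f,\qquad y_j^0=\boldsymbol Q_{jS}\boldsymbol Q_{SS}^{-1}B_S+(\sigma_j^2-\sigma^2)^{1/2}f'.$$

Here $f$ and $f'$ are fresh independent standard Brownian motions.

The actual and reference laws of $(\Theta,Y_{S\cup j})$ have the same noise covariance. Their drifts differ by $\boldsymbol U_{S\cup j}(\boldsymbol I-\boldsymbol\Lambda)(Z^{S\cup j}-\hat Z)$. By the second fact, their relative entropy is at most

$$\frac{(|S|+1)rL^2}{2\sigma^2}\cdot\frac{\eta}{|S|+1}\le rL^2\eta. \tag{16}$$

Thus any functional bounded in terms of $b,L,r$ has the same mean under both laws, up to $o(1)$.

**Step 3: The equivalent linear filter.** For active $j$, let $\iota_j(s)$ indicate that $\int_0^s(W^{[j]})^2\le L^2$, and put $\tilde W_j=\iota_jW^{[j]}$. For the other taps, put $\tilde W_j=0$. Then $\tilde W_j$ is a causal functional of $Y^{[j]}$, with $\|\tilde W_j\|\le L$.

Let $\mathcal A_j$ be the event that $j$ is inactive, or $\chi_\tau=0$, or $\|\chi W^{[j]}\|>L$. By (13) and (15),

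$$\mathrm{av}_j\mathbb P(\mathcal A_j)\le C/L^2,\qquad\|\tilde W_j-\chi W^{[j]}\|\le\|\chi W^{[j]}\|1_{\mathcal A_j}+L1_{\{\chi_\tau=0\}}. \tag{17}$$

Let $v_j(f)=\mathbb E_{f'}\tilde W_j(y_j^0+\sigma f)$. This function of $f$ is determined by $B_S$. For $h\in\mathcal H$, the Cameron–Martin formula gives the mean response

$$F_j(h):=\mathbb E_{f,f'}\tilde W_j\Big(\int h+y_j^0+\sigma f\Big)=\mathbb E_f\{v_j\mathcal L_h\},\qquad \mathcal L_h=\exp\Big(\frac1\sigma\int h\,df-\frac{\|h\|^2}{2\sigma^2}\Big).$$

The process $F_j(h_j)$ is $\mathcal F^S$-adapted. It is the conditional mean of $\tilde W_j$ given $(\Theta,Y_S)$ under $\mathbb P_j$. The derivative of $F_j$ is

$$(F_j'(h)g)(s)=\sigma^{-1}\mathbb E_{f,f'}\Big\{\tilde W_j(s)\int_0^sg\,df\Big\},$$

which is a causal filter. Define the random causal filter

$$\mathcal T=\mathrm{av}_j\,F_j'(h_j).$$

Let $\mathcal G=\{|\Theta|\le b,\ \|\hat Z\|\le b\}$. Then $\mathbb P(\mathcal G)\ge1-C/b^2$, and $\|\hat G\|\le3b$ on $\mathcal G$. We claim that

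$$\mathbb E\,1_{\mathcal G}\|\mathcal T\|_{\rm HS}^2\le J_1+o(1). \tag{18}$$

Bessel's inequality gives

$$\sigma^2\|F_j'(h_j)\|_{\rm HS}^2\le\mathbb E_{f,f'}\|\tilde W_j-U_j^t\hat Z\|^2.$$

By convexity and (16), it suffices to bound $\mathrm{av}_j\mathbb E1_{\mathcal G}\|\tilde W_j-U_j^t\hat Z\|^2$ under the actual law, with the sum restricted to active taps. Put $p_j(s)=\mathbb E\{\chi(s)|\mathcal F_s^{S\cup j}\}$, and write

$$\begin{aligned}\tilde W_j-U_j^t\hat Z={}&\iota_j\big(p_jW^{[j]}-U_j^tZ^{S\cup j}\big)+(1-p_j)\tilde W_j\\&+\iota_jU_j^t\big(Z^{S\cup j}-\hat Z\big)-(1-\iota_j)U_j^t\hat Z .\end{aligned}$$

We bound the average mean square of each term on $\mathcal G$.

- The first parenthesis is the conditional mean of $\chi(W^{[j]}-U_j^tZ)$, so the first term contributes at most $J_1$.
- The second contributes at most $\mathrm{av}_j\mathbb E\int(1-\chi)\tilde W_j^2\le L^{-2}$.
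- The third contributes at most $rL^2\eta$.
- The fourth vanishes outside $\mathcal A_j$. By (12), (17), and the Schwarz inequality, it contributes at most $Cb^2/L$.

The triangle inequality now proves (18).

**Step 4: A Bussgang identity.** Let $R=\hat Z-\mathcal T\hat G$, where $\mathcal T$ acts on each component. Let

$$P_n=1_{\{|\Theta|\le b\}}\boldsymbol\Lambda(\boldsymbol I-\boldsymbol\Lambda)^n\Theta.$$

We show that

$$1_{\mathcal G}\|P_n^tR\|=o(1)\quad\text{in probability, uniformly in }n\ge0. \tag{19}$$

Write $P=P_n$. It is a function of $\Theta$, with $|P|\le b$ and $\mathbb EPP^t\le\gamma\boldsymbol I$. Decompose $P^tR=x+x'$, where

$$x=P^t\hat Z-\mathrm{av}_j(U_j^tP)F_j(h_j),\qquad x'=\mathrm{av}_j\big[(U_j^tP)F_j(h_j)-F_j'(h_j)P^t\hat G\big].$$

The process $x$ is $\mathcal F^S$-adapted, and so is $g(s)=x(s)/(1+\int_0^sx^2)$. We have $\|g\|\le1$ and $\langle g,x\rangle=\log(1+\|x\|^2)$. Since $g$ is adapted, the conditional means can be removed inside the expectation. This gives

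$$\mathbb E\log(1+\|x\|^2)=\mathrm{av}_j\Big[\mathbb E\,(U_j^tP)\langle g,\chi W^{[j]}\rangle-\mathbb E_j\,(U_j^tP)\langle g,\tilde W_j\rangle\Big],$$

where the second term is zero for inactive taps. By (16), we may replace $\mathbb E_j$ by $\mathbb E$. Then (12), (13), (15), (17), and Hölder's inequality bound the right side by $CbL^{-1/2}+b/L+o(1)$. Thus $\|x\|=o(1)$ in probability.

We turn to $x'$ and work on $\mathcal G$. Let $\varphi$ decrease smoothly from $1$ to $0$ on $[0,1]$, be constant elsewhere, and satisfy $|\varphi'|\le2$. Replace $F_j(h)$ by $\varphi(\|h\|-L^2)F_j(h)$. This affects a fraction at most $9b^2/L^4$ of the taps. Since $\|F_j\|\le L$ and $\|F_j'\|\le2L$, it changes $x'$ by $o(1)$.

The modified expression is $\mathrm{av}_j\mathbb E_f\{v_j\,\Xi(U_j)\}$, where, for $u\in\mathbb R^r$,

$$\Psi(u)=\varphi\big(\|u^t\hat G\|-L^2\big)\mathcal L_{u^t\hat G},\qquad\Xi(u)=\sum_iP^{[i]}\big(u_i\Psi(u)-\partial_i\Psi(u)\big).$$

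The map $h\mapsto\mathcal L_h$ is smooth into the square-integrable functions of $f$, with derivatives bounded on bounded sets. Hence $\|\Psi\|$, $\sum_i\|\partial_i\Psi\|^2$, and the second derivative of $\Psi$ are bounded in terms of $b$ and $L$ only.

Because $\boldsymbol U$ is generic, a uniformly chosen tap $j$ can be coupled with $u\sim\mathcal N(0,\boldsymbol I_r)$ so that $\mathbb E|U_j-u|^2\to0$. Take this coupling independent of everything else, and let $v(u)$ be the conditional average of $v_j$ given $u$. Then

$$x'=\mathbb E_{u,f}\{v(u)\Xi(u)\}+o(1).$$

Expand $v$ and $\Psi$ in orthonormal Hermite polynomials $H_{\mathbf k}(u)$, with coefficients $v_{\mathbf k}$ and $\Psi_{\mathbf k}$. We have $(u_i-\partial_i)H_{\mathbf k}=\sqrt{k_i+1}\,H_{\mathbf k+1_i}$, where $1_i$ is the $i$th unit multi-index. The Schwarz inequality therefore gives

$$\|\mathbb E_{u,f}\{v\Xi\}\|^2\le\Bigg[\sum_{\mathbf k}\frac{\big\|\sum_iP^{[i]}\sqrt{k_i+1}\,v_{\mathbf k+1_i}\big\|^2}{1+|\mathbf k|}\Bigg]\Bigg[\sum_{\mathbf k}(1+|\mathbf k|)\|\Psi_{\mathbf k}\|^2\Bigg].$$

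The second factor equals $\mathbb E_u\{\|\Psi\|^2+\sum_i\|\partial_i\Psi\|^2\}$, so it is bounded in terms of $b$ and $L$. In the first factor, $v$ is determined by $B_S$ and is therefore independent of $P$. Averaging over $P$ bounds this factor by

$$\gamma\sum_{\mathbf k}\sum_i\frac{k_i+1}{1+|\mathbf k|}\|v_{\mathbf k+1_i}\|^2=\gamma\sum_{\mathbf k\ne0}\|v_{\mathbf k}\|^2\le\gamma L^2 .$$

Neither bound depends on $r$. Choosing $\gamma$ small proves (19).

**Step 5: Comparison of costs.** Let $D=\alpha\Theta-\hat Z$. It is the conditional mean of $\chi(\alpha\Theta-Z)+(1-\chi)\alpha\Theta$. By (13) and $\mathbb E|\Theta|^4\le C$,

$$\mathbb E\|D\|_{\boldsymbol\Lambda}^2\le J_2+o(1). \tag{20}$$

The definition of $R$ can be rewritten as $D-(\boldsymbol I-\boldsymbol\Lambda)\mathcal TD=(\mathcal I-\mathcal T)\alpha\Theta-R$. With $c_n=\mathcal T^n(\mathcal I-\mathcal T)\alpha$, its solution is

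$$D=\sum_{n\ge0}c_n(\boldsymbol I-\boldsymbol\Lambda)^n\Theta-\sum_{p\ge0}\mathcal T^p(\boldsymbol I-\boldsymbol\Lambda)^pR .$$

On $\mathcal G$, it follows that

$$\|D\|_{\boldsymbol\Lambda}^2\ge\sum_{n,p}\langle c_n,c_p\rangle\,\Theta^t\boldsymbol\Lambda(\boldsymbol I-\boldsymbol\Lambda)^{n+p}\Theta-2\sum_{n,p}\|c_n\|\,\|\mathcal T^p\|\,\|P_{n+p}^tR\|.$$

Suppose also that $\|\mathcal T\|_{\rm HS}^2\le\rho$. Lemma 2 then bounds $\|c_n\|$ and $\|\mathcal T^p\|$ by summable sequences that depend only on $\rho$. Moreover, $\|P_n^tR\|\le Cb^2$. By (19), the second sum has mean $o(1)$ on this event.

Each quadratic form in the first sum has variance at most $2\gamma\rho$, so it may be replaced by its mean. Thus, up to an error of mean absolute value $o(1)$,

$$\|\mathcal T\|_{\rm HS}^2+\|D\|_{\boldsymbol\Lambda}^2\ge\|\mathcal T\|_{\rm HS}^2+\sum_i\lambda_i\gamma_i\big\|(\mathcal I-(1-\lambda_i)\mathcal T)^{-1}(\mathcal I-\mathcal T)\alpha\big\|^2. \tag{21}$$

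Put $\theta(s)=\int_0^s\alpha^2/\|\alpha\|^2$. The map $g\mapsto(g\circ\theta)\,\alpha/\|\alpha\|$ is unitary from $L^2[0,1]$ onto $\mathcal H$. It preserves causality and sends $1$ to $\alpha/\|\alpha\|$. By (13), the right side of (21) is therefore at least $(1-1/L)J_{\rm lin}$.

If instead $\|\mathcal T\|_{\rm HS}^2>\rho$, the left side of (21) already exceeds $J_{\rm lin}$. Taking expectations over $\mathcal G$ and using (18) and (20), we obtain $J_1+J_2\ge J_{\rm lin}-o(1)$. ■

### Proof of Theorem 2b)

By Lemma 2, the functional in (10) is continuous in the Hilbert–Schmidt norm. Choose a continuous kernel $T$ that comes within $\delta/2$ of the infimum, and set

$$W_{n-1}=\frac1\tau\sum_{k<n}T(n/\tau,k/\tau)\,(\epsilon_kX_k+W_{k-1}).$$

Let $\mathcal T_\tau$ be the strictly lower triangular matrix in this formula. Along an eigenvector of $\boldsymbol Q$ with eigenvalue $\lambda$, the error sequence is

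$$\big(\mathcal I-(1-\lambda)\mathcal T_\tau\big)^{-1}\big[(\mathcal I-\mathcal T_\tau)W_*-\mathcal T_\tau z\big].$$

Here $W_*$ and $z$ denote the components, along that eigenvector, of $W_{*,k}$ and of the martingale difference $\epsilon_kX_k-\boldsymbol Q\Delta_k$.

The entries of the matrix that multiplies $z$ are $O(1/\tau)$. For fixed $N$, Burkholder's inequality gives

$$(\mathbb Em_n^2)^{1/2}\le O(1/\tau)+O(\tau^{-2})\sum_{k<n}(\mathbb Em_k^2)^{1/2}.$$

Hence $\mathbb Em_n^2=O(\tau^{-2})$, and the condition in a) holds for large $\tau$. By (3) and convergence of Riemann sums, the cost per tap tends to

$$\frac{N-r}N\|\mathcal T\|_{\rm HS}^2+\frac1N\sum_i\lambda_i^2\big\|(\mathcal I-(1-\lambda_i)\mathcal T)^{-1}\mathcal T\big\|_{\rm HS}^2+\sum_i\lambda_i\gamma_i\|e_{\mathcal T}(\lambda_i)\|^2 .$$

The middle term vanishes as $N\to\infty$. ■

### Proof of Theorem 4

Scale the input so that $\lambda_{\max}=1$. In this proof, $C$ denotes absolute constants. Put

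$$q=15/16,\qquad \ell=\lceil C_1\log2\kappa\rceil,\qquad \tau=\lceil\sqrt{N\ell}/\nu\rceil,$$

where the absolute constant $C_1$ is fixed below and $\nu$ is small.

The algorithm works in rounds of $\tau+3+2N\ell\le2\tau$ samples. During a round, the weights equal a nominal vector $\hat W$, apart from the displacements in item 3. The transmission uses feedback refinement in the spirit of Schalkwijk and Kailath [21].

1. Over $\tau$ samples, tap $j$ computes its element of $G=\frac1\tau\sum\epsilon_nX_n$.
2. All taps compute $\varsigma^2$, the sum of the next three squared errors.
3. The taps transmit in turn. Tap $j$ starts from $x_0=G^{[j]}$. For $i=0,\dots,\ell-1$, put $s_i=q^i\kappa\varsigma/\sqrt\tau$. On two successive samples, tap $j$ displaces its weight by $\varsigma\sqrt{x_i^+/(s_iQ_{jj})}$ and by $\varsigma\sqrt{x_i^-/(s_iQ_{jj})}$, where $x^\pm=\max(\pm x,0)$. From the resulting errors $\epsilon,\epsilon'$, every tap computes $\hat x_i=s_i(\epsilon^2-\epsilon'^2)/(3\varsigma^2)$. Tap $j$ then sets $x_{i+1}=x_i-\hat x_i$.
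4. Every tap now knows each $\hat G^{[j]}=\sum_i\hat x_i$. It updates its own element of $\hat W\leftarrow\hat W+\boldsymbol Q^{-1}\hat G$.

This algorithm has the form (2).

Condition on the start of a round, and let $\|\cdot\|_2$ be the conditional root mean square. Let $m$ be the initial value of $|W_*-\hat W|_{\boldsymbol Q}^2$. Put $v=1+m$ and $\bar m=m+2\nu^2\tau$.

Let $z_n$ be the error that would occur without any displacement. Given the path of $W_*$, the $z_n$ are independent $\mathcal N(0,v_n)$ variables. Both $v_n/v$ and $v/v_n$ are at most $2(1+d_n)$, where $d_n$ is the squared $\boldsymbol Q$-norm of the drift since the round began. For small $\nu$, each moment of $d_n$ is bounded by an absolute constant. The reciprocal of a chi-square variable with three degrees of freedom has mean one. Hence, at every transmission sample,

$$\|\varsigma\|_2\le C\sqrt v,\qquad\|z_n^2/\varsigma\|_2\le C\sqrt v. \tag{22}$$

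Consider one stage of item 3. Let $u$ be the normalized input of tap $j$ at the displaced sample. It is standard Gaussian and independent of $x_i$. Let $z,z'$ be the two undisplaced errors. Expanding the squares and using $2|ab|\le a^2/10+10b^2$ gives

$$|x_{i+1}|\le|x_i|\big(|1-u^2/3|+u^2/30\big)+4s_i(z^2+z'^2)/\varsigma^2 .$$

Since $\sqrt{2/3}+\sqrt3/30<7/8$, (22) yields $\|x_{i+1}\|_2\le\frac78\|x_i\|_2+Cq^i\kappa\sqrt{v/\tau}$. Therefore

$$\|x_i\|_2\le q^i\Big(\|G^{[j]}\|_2+C\kappa\sqrt{v/\tau}\Big). \tag{23}$$

Let $\bar\Delta$ be the average of $\Delta_n$ over the first $\tau$ samples. By (3),

$$\mathbb E|G-\boldsymbol Q\bar\Delta|_{\boldsymbol Q^{-1}}^2\le CNv/\tau,\qquad\mathbb E|G|^2\le C(\bar m+Nv/\tau). \tag{24}$$

By (23) and (24),

$$\mathbb E|G-\hat G|_{\boldsymbol Q^{-1}}^2\le C\kappa^3q^{2\ell}(\bar m+Nv/\tau).$$

Fix $C_1$ so that the factor $C\kappa^3q^{2\ell}$ is at most $1/12$. The weight error at the start of the next round is the sum of three terms. These are a drift term of mean square at most $2\nu^2\tau$, the term $\boldsymbol Q^{-1}(\boldsymbol Q\bar\Delta-G)$, and the term $\boldsymbol Q^{-1}(G-\hat G)$. For small $\nu$, the next value $m'$ of $m$ thus satisfies

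$$\mathbb Em'\le m/2+C(\nu^2\tau+N/\tau). \tag{25}$$

It remains to count the cost of the displacements. At stage $i$, their squared $\boldsymbol Q$-norm is $\varsigma^2|x_i|/s_i=\varsigma|x_i|\sqrt\tau/(q^i\kappa)$. By (22) and (23), its mean is at most $C(v+\tau\|G^{[j]}\|_2^2/\kappa^2)$. Summing over $i$ and $j$, and using (24) and $\ell\le C\kappa$, gives at most $C(N\ell v+\tau\bar m)$. The undisplaced error adds at most $C\tau\bar m$ to the cost of the round.

By (25), the long-run mean of $m$ is at most $C(\nu^2\tau+N/\tau)$. Consequently, uniformly in $\boldsymbol\Sigma$,

$$M\le C(\nu^2\tau+N\ell/\tau)\le C\nu\sqrt{N\ell}.$$

Hence $\mathrm{EFF}\ge c/(N\log2\kappa)$. ■
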